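# Optimal Staleness-Aware Aggregation for Asynchronous Semi-Decentralized Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous semi-decentralized federated edge learning (SD-FEEL), an edge server weights each neighbor by a non-increasing function $\psi$ of that neighbor's iteration gap. The existing convergence bound contains norms of products of the resulting mixing matrices, and leaves open both their size and the choice of $\psi$. In this paper, we determine the worst-case consensus time on bounded-degree networks for every $\psi$, up to logarithmic factors and a factor of two in the maximum iteration gap $\delta_{\max}$. On expanders, it is $\tilde\Theta(\delta_{\max}^{3/2})$ without discounting and $\tilde\Theta(\delta_{\max}^{2})$ for the harmonic discount used in SD-FEEL. A cube-root discount achieves $\mathcal O(\delta_{\max}^{4/3})$ without knowing $\delta_{\max}$, and no staleness function has a smaller exponent. The dependence on the algebraic connectivity is also tight, down to connectivity $1/\delta_{\max}$. Finally, we show that the error floor due to data heterogeneity scales as the square of the consensus time.

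## I. Introduction

Federated edge learning trains a model on data that remain at the client nodes. Since one edge server covers few clients, SD-FEEL [1] connects several servers and lets them average their models with their neighbors. In its asynchronous version, a server starts an exchange whenever its own cluster finishes an iteration. A neighbor that last did so $\delta$ iterations ago receives a weight proportional to $\psi(\delta)$.

Sun *et al.* [1, Theorem 2] bound the error of this scheme by a term in $\delta_{\max}^2$ and by terms in $\sum_s\rho_{s,t}^2$ and $(\sum_s\rho_{s,t})^2$. Here $\rho_{s,t}$ is the distance of a product of mixing matrices from exact averaging. The only estimate given is $\rho_{s,t}\le1$, which does not keep these sums bounded. We ask how large they can be, and how far the choice of $\psi$ can reduce them.

### A. Related Works

Polynomial discounts $\psi(\delta)=(1+\delta)^{-a}$ were proposed for single-server learning in [2]. The exponent $a=1/2$ is used in [3], and the experiments of [1] use $a=1$. General analyses of decentralized SGD [4], [5] assume that products of mixing matrices contract over a window, so they take our quantity as an input.

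Suppose that every server is active in each window of $B$ iterations. Nedić *et al.* [6] proved an averaging time of $\mathcal O(D^2B/p_{\min})$ for $D$ nodes and nonzero weights at least $p_{\min}$. This is tight over all graph sequences, but does not reflect the connectivity of a given network. Even *et al.* [7] obtained spectral bounds for asynchronous gossip in terms of local delays. When only $B$ is known, the customary comparison of each iterate with the start of its window gives $\mathcal O(B(B+1/p_{\min})/\lambda)$, where $\lambda$ is the algebraic connectivity (see Remark 1). This is at least quadratic in $B$, and neither bound shows any benefit from discounting. Whether extra updates can delay mixing was studied for Markov chains in [8], [9].

Our upper bound uses partial sums of sorted coordinates, an idea due to Lovász and Simonovits [10]. Related potentials control the total motion of consensus systems in [11], [12]. Our lower bound imitates a regenerative heat exchanger, and its Lemma 4 is a variant of Gao's union bound for projections [13]. Table I summarizes the results.

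**Table I.** Worst case on bounded-degree expanders, with $B=\delta_{\max}+1$. The last two columns are tight up to logarithmic factors.

| $\psi(\delta)$ | Window argument | Consensus time | Error floor $/\,\eta^2L^2\kappa^2$ |
|---|---|---|---|
| $1$ | $B^2$ | $B^{3/2}$ | $B^3$ |
| $(1+\delta)^{-1}$ [1] | $B^2$ | $B^2$ | $B^4$ |
| $(1+\delta)^{-1/2}$ [3] | $B^2$ | $B^{3/2}$ | $B^3$ |
| $(1+\delta)^{-1/3}$ (optimal) | $B^2$ | $B^{4/3}$ | $B^{8/3}$ |

### B. Main Contributions

- We bound the consensus time for every staleness function and every schedule with bounded iteration gap. The bound is subquadratic in $\delta_{\max}$ for $0\le a<1$.
- We construct networks of maximum degree five, and schedules on them, that match this bound for every $\psi$.
- We identify an optimal staleness function and show that it improves polynomially on both the undiscounted and the harmonic rule.
- We prove matching bounds on the error floor, so the loss is not an artifact of the analysis in [1].

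### C. Organizations

Section II describes the model. Sections III and IV prove the upper and lower bounds. Section V derives the optimal staleness function and the consequences for training, and Section VI concludes.

### D. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $x(j)$ for the $j$-th entry of $x$, and $\mathbf M=\mathbf 1\mathbf 1^{\mathrm T}/D$. Positive parts, negative parts and squares of vectors are taken entrywise. The symbols $\lesssim$ and $\mathcal O$ hide factors depending only on a fixed degree bound $\Delta\ge5$, and $\tilde\Theta$ also hides powers of $\log B$. Logarithms are to base two.

## II. System Model

### A. Asynchronous SD-FEEL System

The $D\ge2$ edge servers hold equal shares of the data and form a graph $\mathcal G$. Server $d$ has neighbor set $\mathcal N_d$. Iteration $t\ge1$ is triggered by one server $d_t$. The iteration gap of server $j$ is $\delta_t^{(j)}=t-t'$, where $t'\le t$ is the last iteration triggered by $j$, or $t'=0$ if there is none.

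A *staleness function* is a positive non-increasing function $\psi$ on $\{0,1,\dots\}$, normalized so that $\psi(0)=1$. Put $Z_t=1+\sum_{j\in\mathcal N_{d_t}}\psi(\delta_t^{(j)})$. Let $p_{t,j}=\psi(\delta_t^{(j)})/Z_t$ for $j\in\mathcal N_{d_t}$, and $p_{t,j}=0$ otherwise. The mixing matrix is

$$\mathbf P_t=\mathbf I-\sum_j p_{t,j}(e_{d_t}-e_j)(e_{d_t}-e_j)^{\mathrm T}.\tag{1}$$

This is [1, Eq. (22)], with the indices read as in the worked example that follows it there.

**Assumption 1.** For given $\lambda\in(0,1]$ and $B=\delta_{\max}+1$:

- **(Connectivity)** $\mathcal G$ has maximum degree at most $\Delta$, and $\sum_{\{i,j\}\in\mathcal G}(x(i)-x(j))^2\ge\lambda\|x\|^2$ for all $x\perp\mathbf 1$.
- **(Bounded iteration gap)** Every server triggers at least one of any $B$ consecutive iterations.

A graph and a schedule satisfying Assumption 1 form an *admissible pair*. Any $D\le B$ is allowed. The assumption covers the fixed latencies of [1] as well as latencies that vary over time.

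### B. Consensus Time

Let $\mathbf\Phi_{s,t}=\mathbf P_t\cdots\mathbf P_{s+1}$ and $\rho(s,t)=\|\mathbf\Phi_{s,t}-\mathbf M\|$, which is $\rho_{s+1,t}$ in the notation of [1]. The *consensus time* $T_\psi(B,\lambda)$ is the least $n$ such that $\rho(s,s+n)\le1/2$ for all admissible pairs and all $s\ge0$. By submultiplicativity,

$$\sum_{s<t}\rho(s,t)^2\le\sum_{s<t}\rho(s,t)\le2T_\psi(B,\lambda).$$

Our results are expressed through

$$U_b=\frac b\lambda\min\Big\{b\psi(b),\sqrt{\frac{b\psi(b)}{\lambda}}\Big\},\qquad \Xi_\psi(B,\lambda)=\frac{B}{\lambda\psi(B)}+\max_{b\le B}U_b.\tag{2}$$

Here and below, $b$ ranges over the powers of two.

## III. Theoretical Analysis

### A. Two Potential Functions

**Lemma 1.** *The matrix $\mathbf P_t$ is symmetric and doubly stochastic, its diagonal entries are at least $1/(\Delta+1)$, and $0\preceq\mathbf P_t\preceq\mathbf I$. In particular,*

$$\sum_jp_{t,j}(x(d_t)-x(j))^2\le\|x\|^2-\|\mathbf P_tx\|^2.\tag{3}$$

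*Proof.* The diagonal entries are $1/Z_t$ and $1-p_{t,j}\ge1/2$. By Cauchy–Schwarz, $p(z-z')^2\le\frac p{1-p}z^2+z'^2$. Moreover,

$$\sum_j\frac{p_{t,j}}{1-p_{t,j}}\le\sum_{j\in\mathcal N_{d_t}}\frac{\psi(\delta_t^{(j)})}{Z_t-1}=1.$$

Hence $0\preceq\mathbf I-\mathbf P_t\preceq\mathbf I$. Inequality (3) is the resulting relation $\mathbf I-\mathbf P_t\preceq\mathbf I-\mathbf P_t^2$. ∎

The squared norm barely decreases when a model moves far through many small steps. We therefore add a potential that charges such motion linearly. For $y\ge0$, let $S_i(y)$ be the sum of its $\min\{i,D\}$ largest entries, and define

$$W_N(x)=\frac1N\sum_{i=1}^N\big[S_i(x_+^2)+S_i(x_-^2)\big]\in[0,\|x\|^2].$$

**Lemma 2.** *Let $\theta>0$ satisfy $\theta^2\ge\|x\|^2/N$, and put $\gamma(z)=\operatorname{sgn}(z)(|z|-\theta)_+^2$. Then $x'=\mathbf P_tx$ satisfies*

$$\sum_{j\ne d_t}|\gamma(x'(j))-\gamma(x(j))|\le4(\Delta+1)N\,[W_N(x)-W_N(x')].$$

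*In particular, $W_N$ never increases.*

*Proof.* We omit the index $t$. Let $y=x_+^2$ and $\mathcal L_z=\{j:y(j)>z\}$, and write $c(z)=\mathbf 1_{\mathcal L_z}^{\mathrm T}\mathbf P\mathbf 1_{\mathcal L_z^c}$. Note that $c(z)\le\sum_jp_j\le1$. For $i\le D$, let $A$ index the $i$ largest entries of $\mathbf Py$. Then

$$S_i(y)-S_i(\mathbf Py)=\int_0^\infty\big[\min\{i,|\mathcal L_z|\}-\mathbf 1_A^{\mathrm T}\mathbf P\mathbf 1_{\mathcal L_z}\big]\,dz.$$

The integrand is nonnegative because $\mathbf P$ is doubly stochastic. When $|\mathcal L_z|=i$, it equals $\mathbf 1_A^{\mathrm T}\mathbf P\mathbf 1_{\mathcal L_z^c}$. This is $c(z)$ if $A=\mathcal L_z$, and otherwise it includes a diagonal entry. In both cases it is at least $c(z)/(\Delta+1)$.

For $z\ge\theta^2$ we have $|\mathcal L_z|\le N$, and Jensen's inequality gives $(x')_+^2\le\mathbf Py$. Summing over $i\le N$ yields

$$(\Delta+1)\sum_{i=1}^N\big[S_i(x_+^2)-S_i((x')_+^2)\big]\ge\int_{\theta^2}^\infty c(z)\,dz=\sum_jp_j\big|(y(d)-\theta^2)_+-(y(j)-\theta^2)_+\big|.$$

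Add the same inequality for $x_-^2$, and put $\chi(z)=\operatorname{sgn}(z)(z^2-\theta^2)_+$. We obtain

$$\sum_jp_j|\chi(x(d))-\chi(x(j))|\le(\Delta+1)N[W_N(x)-W_N(x')].\tag{4}$$

Fix $j\ne d$ and let $\mu=\max\{|x(d)|,|x(j)|\}$. Since $x'(j)=x(j)+p_j(x(d)-x(j))$,

$$|\gamma(x'(j))-\gamma(x(j))|\le2p_j(\mu-\theta)_+|x(d)-x(j)|\le4p_j|\chi(x(d))-\chi(x(j))|.$$

For the last step, assume by symmetry that the two values are $\mu>\theta$ and $z\in[-\mu,\mu]$. If $z\ge\theta$, then $\chi(\mu)-\chi(z)=\mu^2-z^2\ge(\mu-\theta)(\mu-z)$. Otherwise $\chi(\mu)-\chi(z)\ge\mu^2-\theta^2\ge(\mu-\theta)(\mu-z)/2$. Summing over $j$ and using (4) completes the proof. ∎

### B. Convergence Analysis

Consider a trajectory $x_t=\mathbf P_tx_{t-1}$ and two times $t_1<t_2$. For each server $j$, choose $t(j)\in[t_1,t_2]$ such that $j$ triggers no iteration in $(t_1,t(j)]$. Define its *exposure* and *displacement* by

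$$w_j=\sum_{t_1<t\le t(j)}p_{t,j},\qquad r_j=\max_{t_1\le t\le t(j)}|x_t(j)-x_{t_1}(j)|.$$

**Lemma 3.** *For $s>0$ and $\epsilon\in(0,1]$, there is a function $V$ depending only on $s$ and $\epsilon$, with $0\le V(x)\le2\|x\|^2$, that no $\mathbf P_t$ increases and that has the following property. Whenever $\sum_jw_j\le s$,*

$$\sum_jr_j^2\le\epsilon\|x_{t_1}\|^2+144(\Delta+1)\min\{s,\sqrt{s/\epsilon}\}\,[V(x_{t_1})-V(x_{t_2})].$$

*Proof.* Let $\omega=\min\{s,\sqrt{s/\epsilon}\}$, $N=\lceil8\omega\rceil$ and $V(x)=\|x\|^2+W_N(x)$. We may assume $x_{t_1}\ne0$. Cauchy–Schwarz gives

$$r_j^2\le w_j\sum_{t_1<t\le t_2}p_{t,j}(x_{t-1}(d_t)-x_{t-1}(j))^2.\tag{5}$$

By (3), the servers with $w_j\le\omega$ contribute at most $\omega(\|x_{t_1}\|^2-\|x_{t_2}\|^2)$. If $\omega=s$, there are no other servers.

Otherwise $\omega>1/\epsilon\ge1$, so $N\le9\omega$, and at most $s/\omega=\epsilon\omega$ servers remain. Take $\theta^2=\|x_{t_1}\|^2/N$. Soft thresholding at $\theta$ moves a number by at most $\theta$, and $(u-v)^2\le2\big|u|u|-v|v|\big|$ for all real $u,v$. Therefore

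$$(z-z')^2\le8\theta^2+4|\gamma(z)-\gamma(z')|.$$

Since $\|x_t\|$ is non-increasing, Lemma 2 applies with this $\theta$ throughout $(t_1,t_2]$. The remaining servers thus contribute at most

$$8\theta^2\epsilon\omega+16(\Delta+1)N[W_N(x_{t_1})-W_N(x_{t_2})].$$

The first term is at most $\epsilon\|x_{t_1}\|^2$, which proves the claim. ∎

These lemmas yield the upper bound.

**Theorem 1.** *For every staleness function,*

$$T_\psi(B,\lambda)\lesssim\frac B{\lambda\psi(B)}+\Big(\sum_{b\le B}U_b^{1/3}\Big)^3\lesssim\Xi_\psi(B,\lambda)\log^3B.\tag{6}$$

*Proof.* Start a trajectory at any time $t_0$ from $x_{t_0}\perp\mathbf 1$, and fix $t\ge t_0$. Let $\tau_j\le t+B$ be the first iteration after $t$ triggered by $j$, and put $R_j=\max_{t\le t'<\tau_j}|x_{t'}(j)-x_t(j)|$.

For an edge $\{i,j\}$ with $\tau_i<\tau_j$,

$$|x_t(i)-x_t(j)|\le|x_{\tau_i-1}(i)-x_{\tau_i-1}(j)|+R_i+R_j.$$

In iteration $\tau_i$ this edge has weight at least $\psi(B)/(\Delta+1)$. Square, sum over the edges, and use (3) and Assumption 1:

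$$\lambda\|x_t\|^2\le\frac{3(\Delta+1)}{\psi(B)}\big(\|x_t\|^2-\|x_{t+B}\|^2\big)+3\Delta\sum_jR_j^2.\tag{7}$$

For each $b\le B$, take $t_1=t+b-1$, $t_2=t+2b-1$ and $t(j)=\max\{t_1,\min\{t_2,\tau_j-1\}\}$. Denote the displacements by $r_{j,b}$. During $(t_1,t(j)]$, server $j$ has gap at least $b$, so the total exposure is at most $\Delta b\psi(b)$.

Let $\pi_b$ be proportional to $U_b^{1/3}$, with $\sum_b\pi_b=1$. Since $R_j\le\sum_br_{j,b}$, we have $R_j^2\le\sum_br_{j,b}^2/\pi_b$. Apply Lemma 3 with $s=\Delta b\psi(b)$ and $\epsilon=\lambda\pi_b^2/(6\Delta)$, and call its potential $V_b$. The $\epsilon$-terms contribute at most $\frac\lambda2\|x_t\|^2$ to (7). Absorbing them gives

$$\|x_t\|^2\lesssim\frac{\|x_t\|^2-\|x_{t+B}\|^2}{\lambda\psi(B)}+\sum_{b\le B}\frac{U_b}{b\pi_b^2}\big[V_b(x_{t+b-1})-V_b(x_{t+2b-1})\big].$$

The functions $V_b$ do not depend on $t$, so the sum over $t\ge t_0$ telescopes:

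$$n\|x_{t_0+n}\|^2\le\sum_{t\ge t_0}\|x_t\|^2\lesssim\Big(\frac B{\lambda\psi(B)}+\sum_{b\le B}\frac{U_b}{\pi_b^2}\Big)\|x_{t_0}\|^2.$$

Finally, $\sum_bU_b/\pi_b^2=(\sum_bU_b^{1/3})^3$, which proves (6). ∎

## IV. Worst-Case Schedules for SD-FEEL

We give one construction for each term of $\Xi_\psi$. In the first, a bottleneck edge is used only when it is heavily discounted. In the second, a server is carried through many intermediate values until it agrees with a neighbor, and only then does the edge between them become active.

### A. Constructions

Let $q\ge2$ be a power of two. The graph $\mathcal G_1$ consists of two complete binary trees with $q$ leaves each, whose roots are adjacent.

For powers of two $4\le m\le k\le n=mq$, define a graph $\mathcal H$ as follows.

1. Take a complete binary tree $\mathcal T$ with $n$ leaves. Its vertices at depth $\log k$, from left to right, are the *rungs* $\ell_1,\dots,\ell_k$.
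2. Take a complete binary tree $\mathcal T'$ with leaves $z_1,\dots,z_m$, and join the two roots.
3. Place a cubic expander on $z_1,\dots,z_m$. Cubic graphs with algebraic connectivity above an absolute positive constant exist for all even $m\ge4$, by [14] and Cheeger's inequality.
4. For $i\le m$, add a vertex $v_i$ adjacent to $z_i$ and to $\ell_{j(i)}$, where $j(i)=1+(i-1)k/m$.

The graph $\mathcal G_2$ is obtained by subdividing each edge of $\mathcal H$ with one *relay*. It has maximum degree five and at most $13n$ vertices. Vertices strictly below a rung in the subdivided tree $\mathcal T$ are *deep*. The others, at most $13k$ in number, are *core* vertices.

*Test vector.* For a vertex of $\mathcal T$, take its leftmost descendant leaf, and let $f$ be the index of the rung on the path from the root to that leaf. A relay in $\mathcal T$ takes the value of its lower endpoint. The relay between $v_i$ and $\ell_{j(i)}$ takes the value $j(i)$. All other vertices take the value $1$.

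A vertex is *quiet* if $f$ is constant on its closed neighborhood. Every non-quiet vertex is a vertex of $\mathcal T$ above the rungs, the relay to its right child, some $v_i$, or the relay between $v_i$ and $\ell_{j(i)}$.

*Blocks and trips.* For $i\le m$ and $j\le k$, take the union of the following subgraphs of $\mathcal H$:

- the path from $v_i$ through $z_i$ and $\mathcal T'$ to the root of $\mathcal T$;
- the paths in $\mathcal T$ from the root to $\ell_j$ and, if $j>1$, to $\ell_{j-1}$;
- the edge $v_i\ell_j$, if $j=j(i)$.

The *block* $A_{i,j}$ consists of the vertices and relays of this connected subgraph. It contains only core vertices, and at most $w=6\log k+7$ of them. A vertex of a block is *interior* if all its neighbors lie in the block.

Every non-quiet vertex is interior to some block. Indeed, relays are interior to every block containing them, and $v_i$ is interior to $A_{i,j(i)}$. A vertex of $\mathcal T$ above the rungs is the lowest common ancestor of some $\ell_{j-1}$ and $\ell_j$, and is then interior to $A_{i,j}$.

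Let $\mathbf\Pi_{i,j}$ be the orthogonal projection that averages the entries in $A_{i,j}$ and leaves the others unchanged. The $i$-th *trip* is

$$\mathbf Q_i=\mathbf\Pi_{i,1}\cdots\mathbf\Pi_{i,k-1}\mathbf\Pi_{i,k}\mathbf\Pi_{i,k-1}\cdots\mathbf\Pi_{i,1}.$$

It is symmetric, fixes $\mathbf 1$, and satisfies $0\preceq\mathbf Q_i\preceq\mathbf I$.

### B. Convergence Analysis

**Lemma 4.** *Let $0\preceq\mathbf X_i\preceq\mathbf I$ be symmetric matrices with $\sum_{i=1}^N\langle h,(\mathbf I-\mathbf X_i)h\rangle\le\|h\|^2/16$. Then $\langle h,\mathbf X_N\cdots\mathbf X_1h\rangle\ge\frac34\|h\|^2$.*

*Proof.* Let $x_0=h$ and $x_i=\mathbf X_ix_{i-1}$. As in (3), $\sum_i\langle x_{i-1},(\mathbf I-\mathbf X_i)x_{i-1}\rangle\le\|h\|^2$. Cauchy–Schwarz then gives $\langle h,h-x_N\rangle=\sum_i\langle h,(\mathbf I-\mathbf X_i)x_{i-1}\rangle\le\|h\|^2/4$. ∎

The next lemma shows that a trip dissipates little, although it moves $v_i$ across the range of $f$.

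**Lemma 5.** *For every $i$, $\langle f,(\mathbf I-\mathbf Q_i)f\rangle\le4kw^2$.*

*Proof.* Omit the index $i$. The left side equals $\|f\|^2-\|\mathbf\Pi_k\cdots\mathbf\Pi_1f\|^2$. We have $f=1$ on $A_1$. For $j>1$, the set $A_j\setminus A_{j-1}$ is nonempty, meets no earlier block, and has $f=j$.

Write $j-a_j$ for the common value on $A_j$ after the $j$-th projection. Then $a_1=0$ and

$$a_j=\frac{|A_j\cap A_{j-1}|}{|A_j|}(a_{j-1}+1)\le(1-1/w)(a_{j-1}+1).$$

Hence $0\le a_j\le w-1$, and the $j$-th projection reduces the squared norm by at most $w^2|A_j\setminus A_{j-1}|$. These sets are disjoint. Apart from one relay, they lie in the subdivided tree $\mathcal T$ down to the rungs, which has $4k-3$ vertices. ∎

Two further facts are proved in the Appendix.

**Lemma 6.** *There is an absolute constant $c_1\in(0,1/128]$ such that $\mathcal G_1$ and $\mathcal G_2$ have algebraic connectivity at least $c_1/(q(1+\log q))$.*

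**Lemma 7.** *Let $k\le B$, and suppose that all core vertices have gaps at most $b$. For each block, there is a fixed sequence of at most $c_2\log^5B/\psi(b)$ iterations, triggering exactly its interior vertices, whose product is within $B^{-4}$ of $\mathbf\Pi_{i,j}$ in norm. Here $c_2\ge1$ is an absolute constant.*

Call an admissible pair *$T_0$-slow* if there are a vector $h$ and a set of times, called *checkpoints*, such that:

- $h\perp\mathbf 1$, $\|h\|_\infty\le1$ and $\|h\|^2\ge D/256$;
- the checkpoints are $T_0$-periodic, include $0$, and make up at least $3/4$ of each period;
- $\langle h,\mathbf\Phi_{s,t}h\rangle\ge\frac23\|h\|^2$ for all checkpoints $s\le t\le s+T_0$.

Such a pair shows that $T_\psi>T_0$. Also, every interval of length at most $T_0/2$ lies between two checkpoints at distance at most $T_0$, so its value of $\rho$ is at least $2/3$. Thus $\sum_{s<t}\rho(s,t)^2\gtrsim T_0$ for every $t\ge T_0$.

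**Theorem 2.** *There is an absolute constant $\lambda_0>0$ such that, for every staleness function and all $1/B\le\lambda\le\lambda_0$, a $T_0$-slow admissible pair exists with*

$$T_\psi(B,\lambda)>T_0\gtrsim\frac{\Xi_\psi(\lfloor B/2\rfloor,\lambda)}{\log^8B}.$$

*Proof.* Write $\beta=\lfloor B/2\rfloor$ and $\Lambda=\log B$. Let $q$ be the largest power of two with $q(1+\log q)\le c_1/\lambda$. For small enough $\lambda_0$, we have $32\le q\le B/128$ and $q\gtrsim1/(\lambda\Lambda)$. By Lemma 6, both graphs satisfy the connectivity assumption.

*First term.* On $\mathcal G_1$, use a schedule of period $2\beta$ that spends $\beta$ iterations in each tree. In each half, trigger all non-root vertices of that tree, with repetitions as needed, and trigger the root only in the last iteration.

Let $h=\pm1$ on the two trees. Then $\langle h,(\mathbf I-\mathbf P_t)h\rangle$ is zero unless $\beta$ divides $t$. In that case the other root has gap $\beta$, so the value is at most $4\psi(\beta)$. By Lemma 4, with every time a checkpoint, the pair is $T_0$-slow for

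$$T_0=\beta\Big\lfloor\frac{4q-2}{64\psi(\beta)}\Big\rfloor\gtrsim\frac{\beta q}{\psi(\beta)}.\tag{8}$$

*Second term: parameters.* Fix $b\le\beta$, and set

$$\bar s=\frac{b\psi(b)}{8c_2\Lambda^5},\qquad\bar k=\min\{\bar s/4,\sqrt{q\bar s}\}.$$

Since $bq\bar k/\Lambda^2\gtrsim U_b/\Lambda^8$, it suffices to obtain $T_0\gtrsim bq\bar k/\Lambda^2$. If $\bar k\le c_3\Lambda^2$ for a large absolute constant $c_3$, this follows from (8).

Otherwise, let $k$ be the largest power of two not exceeding $\bar k$, and put $m=\max\{4,k/q\}$ and $n=mq$. Then $4\le m\le k\le n$ and $mk\le\bar s$. The choice of $c_3$ also ensures that

$$R=\lfloor qk/(1024w^2)\rfloor\ge1.$$

*Schedule.* Deep vertices exist only if $n>k$. This forces $m=4$, so there are at most $16q\le B/8$ of them. Split them into at most $\lceil B/(4b)\rceil$ groups of size at most $b/2$. The schedule on $\mathcal G_2$ consists of cycles of $b$ iterations.

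1. The first quarter carries out all $m$ trips by Lemma 7. This needs at most $2mkc_2\Lambda^5/\psi(b)\le b/4$ iterations.
2. The second quarter triggers every quiet core vertex. This needs at most $13k\le b/4$ iterations.
3. The second half triggers one group of deep vertices, with the groups taken in rotation.

Unused iterations at the end of each part are given to the root of $\mathcal T'$, which is quiet. Each core vertex triggers at a fixed position in every cycle, so its gap is below $b$, as Lemma 7 requires. Each deep vertex triggers with period at most $B/4+b\le B$. The pair is therefore admissible.

*Slow mixing.* Let $h=(f-\mathbf Mf)/k$, so that $\|h\|_\infty\le1$. On the $n$ leaves of $\mathcal T$, the values of $f$ are uniform on $\{1,\dots,k\}$. Hence

$$\|h\|^2\ge\frac{n(k^2-1)}{12k^2}\ge\frac n{16}\ge\frac D{256}.$$

Take $T_0=Rb$, and let the checkpoints be the times that are not strictly inside a first quarter. Between checkpoints at distance at most $T_0$, replace each block sequence by its projection. Since $T_0\le B^3$, this changes the product by at most $1/B$ in norm.

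The new product consists of at most $Rm$ trips and of matrices triggered by quiet vertices. The latter fix $h$. By Lemma 5, the sum in Lemma 4 is at most

$$\frac{Rm\cdot4kw^2}{k^2}\le\frac n{256}\le\frac{\|h\|^2}{16}.$$

Thus $\langle h,\mathbf\Phi_{s,t}h\rangle\ge(\frac34-\frac1B)\|h\|^2\ge\frac23\|h\|^2$, and $T_0\gtrsim bq\bar k/\Lambda^2$. Taking the best of all these pairs proves the theorem. ∎

## V. Discussions

### A. Choice of the Staleness Function

**Corollary 1 (Optimal staleness function).** *Let $\psi^\star(0)=1$ and $\psi^\star(\delta)=\max\{\delta^{-1/2},(\lambda/\delta)^{1/3}\}$ for $\delta\ge1$. Then*

$$T_{\psi^\star}(B,\lambda)\lesssim\min\{(B/\lambda)^{4/3},\,B^{3/2}/\lambda\}.$$

*For $1/B\le\lambda\le\lambda_0$, no staleness function improves on this by more than a factor $\mathcal O(\log^8B)$, even if it depends on $B$.*

*Proof.* Let $z(b)=\min\{b^{1/2},(b/\lambda)^{1/3}\}$. The increasing function $p\mapsto\min\{bp,\sqrt{bp/\lambda}\}$ equals $z(b)$ at $p=1/z(b)$. For $\psi^\star$, therefore, $U_b=bz(b)/\lambda$. These values grow geometrically in $b$, so the first inequality of (6) gives the upper bound.

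For any $\psi$, let $b$ be the largest power of two not exceeding $\beta=\lfloor B/2\rfloor$. If $\psi(b)\le1/z(b)$, then $1/\psi(\beta)\ge z(b)$. Otherwise $U_b\ge bz(b)/\lambda$. In both cases $\Xi_\psi(\beta,\lambda)\ge bz(b)/\lambda$, and Theorem 2 applies. ∎

**Corollary 2 (Polynomial discounts).** *Fix $\lambda\le\lambda_0$ and $a\in[0,1]$, and let $\psi(\delta)=(1+\delta)^{-a}$. Then*

$$T_\psi(B,\lambda)=\tilde\Theta\big(B^{1+\max\{a,(1-a)/2\}}\big),$$

*with no logarithmic factor in the upper bound. The exponent is minimized at $a=1/3$.*

*Proof.* Here $U_b=\Theta(b^{(3-a)/2})$. Substitute this into Theorems 1 and 2. ∎

**Remark 1 (Effect of discounting).** Bounding every exposure by $B$ in (5) and substituting into (7) gives the quadratic bound quoted in Section I. Lemma 3 replaces the total exposure by roughly its square root, and discounting reduces the total exposure itself. Too strong a discount makes the first term of (2) dominate.

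**Remark 2 (Effect of repeated exchanges).** The exponent $4/3$ is a limit of the rule (1), and is caused by surplus exchanges. Suppose instead that $B$ is known, and that each edge is used only at its first opportunity in each window of $B$ iterations, with weight $1/(\Delta+1)$. Then (3) still holds, all exposures are at most one, and the proof of (7) gives consensus time $\mathcal O(B/\lambda)$.

### B. Effect on Training

We consider the recursion analyzed in [1, Eq. (23) and the proof of Lemma 8], with one local step and a common initial model:

$$\mathbf Y_t=\mathbf P_t(\mathbf Y_{t-1}-\eta\mathbf G_t).\tag{9}$$

Row $d$ of $\mathbf Y_t$ is the model $y_t^{(d)}$, and $\bar y_t$ is the average model. Row $d$ of $\mathbf G_t$ is a stochastic gradient of the cluster loss $F_d$ at $\hat y_t^{(d)}=y_{t'}^{(d)}$, where $\max\{0,t-B\}\le t'<t$. The schedule and these delays are fixed in advance. Every cluster contributes in every iteration of (9), so there is no separate bias from unequal update frequencies.

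**Assumption 2.** Each $F_d$ is $L$-smooth, and $F=\frac1D\sum_dF_d$ is bounded below. We have $\|\nabla F_d-\nabla F\|\le\kappa$ everywhere. Given the past, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Theorem 3.** *Let $\tau=\max\{B,\,T_\psi(B,\lambda)\lceil\log2B\rceil\}$ and $0<\eta\le1/(24L\tau)$.*

*(a) Under Assumptions 1 and 2,*

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|\nabla F(\bar y_t)\|^2\lesssim\frac{F(\bar y_0)-\inf F}{\eta K}+\frac{\eta L\sigma^2}D+\eta^2L^2(\tau\sigma^2+\tau^2\kappa^2).$$

*(b) On every $T_0$-slow pair there are scalar strongly convex losses satisfying Assumption 2 for which, with exact and undelayed gradients,*

$$\liminf_{K\to\infty}\frac1K\sum_{t=0}^{K-1}\|\nabla F(\bar y_t)\|^2\gtrsim\eta^2L^2\kappa^2T_0^2.$$

The proof is in the Appendix. Together with Theorems 1 and 2, it gives the last column of Table I. In particular, no choice of $\psi$ reduces the network terms of [1, Theorem 2] to the order $\delta_{\max}^2$ of its explicit staleness term. The best possible order on expanders is $\delta_{\max}^{8/3}$, up to logarithmic factors.

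## VI. Conclusions

We characterized the worst-case consensus time of staleness-aware aggregation in SD-FEEL. On expanders, a cube-root discount lowers the exponent of the iteration gap from $2$, for the harmonic rule, to the optimal value $4/3$. The logarithmic factors, the dependence on the degree, and tightness for $\lambda<1/B$ remain open. Our lower bounds allow latencies to vary over time. For strictly fixed latencies, we claim only the upper bounds.

## Appendix

### Proof of Lemma 6

Let $\mathcal E$ be the sum of squared differences of $x$ over the edges. It suffices to show that $\|x\|^2\lesssim q(1+\log q)\mathcal E$ after subtracting a suitable constant from $x$.

On $\mathcal G_1$, subtract the value at one root. There are fewer than $4q$ vertices, each within distance $1+\log q$ of that root, so Cauchy–Schwarz gives the claim.

On $\mathcal H$, subtract the mean over $z_1,\dots,z_m$. The expander gives $\sum_ix(z_i)^2\lesssim\mathcal E$. The $i$-th subtree of $\mathcal T$ rooted at depth $\log m$, together with $v_i$, has $2q$ vertices. They are joined to $z_i$ by paths of length at most $2+2\log q$, and paths for different $i$ share no edge. These vertices therefore contribute $\mathcal O(q(1+\log q))\mathcal E$ in total.

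The remaining vertices are the internal vertices of two complete binary trees whose leaves have already been counted. For an internal vertex $v$,

$$x(v)^2\le\sum_{v'\text{ child of }v}\Big[\tfrac34x(v')^2+\tfrac32(x(v)-x(v'))^2\Big].$$

Summing gives $\sum_{\rm internal}x^2\le3\sum_{\rm leaves}x^2+6\mathcal E$, which proves the claim on $\mathcal H$.

For a vector on $\mathcal G_2$, the restriction to $\mathcal H$ has energy at most $2\mathcal E$. Comparing each relay with one endpoint shows that the relays contribute at most $10\sum_{v\in\mathcal H}x(v)^2+2\mathcal E$. ∎

### Proof of Lemma 7

Let $A$ be the block and $\mathbf\Pi$ its projection. A *sweep* triggers each interior vertex once. Its matrices act only on $A$ and fix the range of $\mathbf\Pi$. All their edge weights are at least $p=\psi(b)/6$.

Suppose that a sweep reduces $\|x\|^2$ by $E$. By (3), each exchange involves a difference of at most $\sqrt{E/p}$, and so changes a value by at most that amount. Each vertex takes part in at most ten exchanges. Every edge of the subdivided subgraph is used, because its relay is interior. The difference across such an edge at the start of the sweep is therefore at most $21\sqrt{E/p}$.

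Since the subgraph is connected, $\|(\mathbf I-\mathbf\Pi)x\|^2\le441w^3E/p$. Each sweep thus multiplies $\|(\mathbf I-\mathbf\Pi)x\|^2$ by at most $1-p/(441w^3)$. It suffices to use $\mathcal O(w^3\log B/p)$ sweeps of at most $w$ iterations each, and $w=\mathcal O(\log B)$. ∎

### Proof of Theorem 3

*(a)* The maximum absolute row sum of $\mathbf\Phi_{s,t}-\mathbf M$ is at most $\min\{2,\sqrt D\rho(s,t)\}$. Since $D\le B$, it is at most $1/2$ when $t-s=\tau$. By submultiplicativity, it is always at most $4\cdot2^{-(t-s)/\tau}$.

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$, and define

$$\varepsilon_t=\max_d|\hat y_t^{(d)}-\bar y_{t-1}|,\qquad J_t=\Big|\frac1D\sum_d\nabla F_d(\hat y_t^{(d)})\Big|.$$

If $\hat y_t^{(d)}=y_{t'}^{(d)}$, then unrolling (9) gives

$$\hat y_t^{(d)}-\bar y_{t-1}=-\eta\sum_{s\le t'}[(\mathbf\Phi_{s-1,t'}-\mathbf M)\mathbf G_s]_d+\eta\sum_{t'<s<t}[\mathbf M\mathbf G_s]_d.$$

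In the first sum we may subtract $\nabla F(\bar y_{s-1})$ from every row of $\mathbf G_s$. The conditional mean of each row then has $|\cdot|$-norm at most $\kappa+L\varepsilon_s$. The noise terms for different $s$ are orthogonal. Using $t-t'\le\tau$, we get

$$\varepsilon_t\le8\eta\sum_{s<t}2^{-(t-s)/\tau}(\kappa+L\varepsilon_s)+\eta\sum_{t-B<s<t}J_s+8\eta\sigma\sqrt\tau,$$

where all sums are restricted to $s\ge1$.

Let $\varepsilon$ and $J$ be the root mean squares over $1\le t\le K$. Young's convolution inequality gives

$$\varepsilon\le12\eta\tau(\kappa+L\varepsilon)+\eta\tau J+8\eta\sigma\sqrt\tau.$$

Since $\eta L\tau\le1/24$, it follows that

$$L^2\varepsilon^2\le J^2/48+\mathcal O\big(\eta^2L^2(\tau^2\kappa^2+\tau\sigma^2)\big).$$

Finally, apply smoothness to the update of $\bar y_t$, use $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, and sum over $t$:

$$\frac1K\sum_{t<K}\mathbb E\|\nabla F(\bar y_t)\|^2\le\frac{2(F(\bar y_0)-\inf F)}{\eta K}+\frac{\eta L\sigma^2}D+L^2\varepsilon^2-(1-\eta L)J^2.$$

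The last term absorbs $J^2/48$, which proves (a).

*(b)* Let $h$ be the vector of the slow pair. Take $F_d(y)=\phi(y)+\kappa h(d)y$, where $\phi'(y)=\frac L4(3y+|y|)$. Then $F=\phi$, and Assumption 2 holds. The iterates are bounded, because $|y-\eta\phi'(y)|\le(1-\eta L/2)|y|$ and each $\mathbf P_t$ is stochastic. Write $\mu_t=\frac1D\sum_d|y_t^{(d)}|$.

For a checkpoint $t\ge T_0$ and $s=t-T_0$,

$$\mathbf Y_t=\mathbf\Phi_{s,t}\mathbf Y_s-\eta\sum_{r=s}^{t-1}\mathbf\Phi_{r,t}\big(\phi'(\mathbf Y_r)+\kappa h\big).$$

At least $3/4$ of the times $r$ are checkpoints, so

$$\sum_{r=s}^{t-1}\langle h,\mathbf\Phi_{r,t}h\rangle\ge\Big(\frac34\cdot\frac23-\frac14\Big)T_0\|h\|^2\ge\frac{T_0D}{1024}.$$

Take the inner product of the recursion with $h/D$. Doubly stochastic matrices do not increase the $\ell_1$-norm, and hence

$$\mu_t+\mu_s+\eta L\sum_{r=s}^{t-1}\mu_r\ge\frac{\eta\kappa T_0}{1024}.$$

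We have $\eta LT_0\le1$ because $T_0<T_\psi\le\tau$. Summing over the checkpoints therefore gives $\liminf_K\frac1K\sum_{t<K}\mu_t\gtrsim\eta\kappa T_0$.

On the other hand, $\bar y_{t+1}-\bar y_t=-\frac{\eta L}4(3\bar y_t+\mu_t)$, so boundedness implies $\frac1K\sum_{t<K}(3\bar y_t+\mu_t)\to0$. Since $|\phi'(y)|\ge L|y|/2$, Jensen's inequality proves (b). ∎

## References

[1] Y. Sun, J. Shao, Y. Mao, J. H. Wang, and J. Zhang, "Semi-decentralized federated edge learning with data and device heterogeneity," arXiv:2112.10313.

[2] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934.

[3] J. Nguyen *et al.*, "Federated learning with buffered asynchronous aggregation," in *Proc. AISTATS*, 2022.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

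[5] M. Even, A. Koloskova, and L. Massoulié, "Asynchronous SGD on graphs: A unified framework for asynchronous decentralized and federated optimization," arXiv:2311.00465.

[6] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.

[7] M. Even, H. Hendrikx, and L. Massoulié, "Asynchrony and acceleration in gossip algorithms," arXiv:2011.02379.

[8] Y. Peres and P. Winkler, "Can extra updates delay mixing?" *Commun. Math. Phys.*, 2013.

[9] A. E. Holroyd, "Some circumstances where extra updates can delay mixing," *J. Stat. Phys.*, 2011.

[10] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *Proc. FOCS*, 1990.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, 2013.

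[12] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207.

[13] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, 2015.

[14] B. Bollobás, "The isoperimetric number of random regular graphs," *Eur. J. Combin.*, 1988.
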